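# Selfish Forwarding over Ephemeral Relays Achieves Single-Sink Capacity under Random and FCFS Contention

Claude

*Autonomous unpublished manuscript*

**Abstract**—Packets are generated at random in a multihop network with one sink. Relays wake up at Poisson instants and accept one packet per wake-up. Each packet is a player: it sees where the other packets are waiting, decides which relays to compete for, and minimizes its own expected end-to-end delay plus transmission cost. We bound the performance of *all* stationary Nash equilibria of this stochastic game.

Suppose that a contested relay goes to a uniformly random contender, or to the contender that has waited longest at its node (FCFS). We prove that every equilibrium supports every load that a central controller can support. The backlog has an exponential tail, uniformly in the time for which the sources are active.

Under FCFS, suppose also that one cut is tighter than all others by a fixed margin. Then the long-run cost per unit time of every equilibrium exceeds the cooperative optimum by at most a constant, however close the load is to capacity. The price of anarchy therefore tends to one in this heavy-traffic limit.

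Both results hold for every topology, whether or not packets observe each other's transmission costs. Examples show that the first fails under oldest-packet-first contention and the second fails under random contention.

## I. Introduction

This paper studies a wireless network in which relays are awake only for an instant and the packets waiting for them act in their own interest. A packet may decline a relay because it is expensive to reach or leads towards congestion. It may also take a relay that another packet needs more. We ask how much throughput and delay the network loses as a result.

***The End-to-End Context:*** Naveen, Altman and Kumar [1] formulated competition for ephemeral relays as a stochastic game between two forwarders over one hop. They also simulated a network in which a stream of packets travels to a common sink under a *simple policy* that ignores competition. That policy deteriorated at high packet rates, and they suggested that equilibrium forwarding might help there. The equilibria were too complex to implement in the simulation, so the question remained open.

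We answer it for the end-to-end version of their game, in which a packet is charged for its whole journey. No description of the equilibria is available here. Even the game in [1] can have several equilibria, some of them mixed, and in a network every packet may react to a deviation by any other. Our proofs do not need such a description.

***Outline and Contributions:*** Section II gives the model, Section III relates it to geographical forwarding, and Section IV reviews related work. Throughout, there is one sink, wake-ups are Poisson, and the locations and waiting order of the packets are public. The results are as follows.

- Under random or FCFS contention, every stationary equilibrium is stable throughout the capacity region (Theorem 1, Section V).
- Under FCFS with a single bottleneck cut, every stationary equilibrium has a long-run cost rate within a constant of the mean length of one M/M/1 queue (Theorem 2, Section VI). The constant depends on the network and on the margin separating the bottleneck from the other cuts. It does not depend on the distance to capacity.
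- Even a controller that knows the future cannot enlarge that region or improve on that queue (Theorem 3, Section VII).

Section VIII shows that the simple policy can lose almost all the capacity, and that the contention rule matters in both main theorems. Section IX concludes. The longer proofs of lemmas are in the appendices.

## II. System Model

The network has a set $\mathcal V$ of $M$ nodes with unlimited buffers, a sink $0$, and a finite set $\Omega$ of *wake-up types*. A type $\omega$ specifies:

- the relay $v_\omega\in\mathcal V\cup\{0\}$ that wakes up;
- the set $U_\omega\subseteq\mathcal V\setminus\{v_\omega\}$ of nodes that can reach it;
- a hop cost $x(u,\omega)\in[0,\bar x]$ for each $u\in U_\omega$.

Type $\omega$ occurs at rate $p_\omega>0$, and packets are generated at node $u$ at rate $\lambda_u\ge0$, all as independent Poisson processes. Put $p=\min_\omega p_\omega$. We scale time so that $\sum_\omega p_\omega=1/2$. We take $\sum_u\lambda_u\le1/2$, since a larger load cannot be carried.

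We can then count time in *ticks* of a unit-rate Poisson clock. Independently at each tick, a wake-up of type $\omega$ occurs with probability $p_\omega$, a generation event at $u$ occurs with probability $\lambda_u$, and otherwise nothing happens. Generation events after tick $H$ are ignored. This makes the game finite. Our constants will not depend on $H$.

A *route* from $u$ is a sequence of types $\omega_1,\dots,\omega_l$ with $u\in U_{\omega_1}$, $v_{\omega_j}\in U_{\omega_{j+1}}$ and $v_{\omega_l}=0$. We always remove loops, so $l\le M$. Every node is assumed to have a route.

***Actions and Contention:*** At a wake-up of type $\omega$, the packets at $u$ receive a signal $\sigma_u(\omega)$. The signal maps are arbitrary, except that the signal reveals whether $u\in U_\omega$ and, if so, reveals $v_\omega$ and $x(u,\omega)$.

Each packet in $U_\omega$ independently chooses to *bid* or to *pass*. If there are bidders, one of them pays its hop cost and moves instantly to $v_\omega$. The winner is chosen by one of two rules.

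- *Random:* all bidding packets are equally likely to win.
- *FCFS:* the most senior bidder wins, where seniority is the time spent at the packet's present node.

A packet leaves the network when it reaches the sink.

***State and Policies:*** The state $s$ after tick $t$ records $\min(t,H)$, the location of each packet in the network, and their order of seniority. All packets observe it. A *policy* gives a packet's probability of bidding as a function of the state and its signal. A packet *follows a route* if it bids exactly when it can reach the next relay of that route.

***Problem Formulation:*** A packet pays its hop costs, and pays $1$ for each tick that it spends in the network. Given a policy for each packet, let $J_i(s)$ be the expected remaining cost of packet $i$ from state $s$. It is zero after delivery.

**Definition 1.** A *Nash equilibrium policy profile* (NEPP) is a profile under which no packet $i$ can lower $J_i(s)$, in any state $s$ in which it is present, by changing its own policy.

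This is the solution concept of [1], for many players.

**Lemma 1.** *Under either rule and for every $H$, an NEPP exists. In every NEPP the costs are finite, and the following hold.*

*(a) Given the state and its signal, packet $i$ uses only actions that minimize the expected sum of its hop cost and $J_i$ at the next state.*

*(b) If $i$ alone changes its policy, then for every integer $S\ge0$, $J_i(s)$ is at most the expected sum of its cost in the next $S$ ticks and $J_i$ at the state then reached.*

*Proof:* See Appendix A. ∎

Our performance measure is the *cost rate* $\bar J_H$. It is the expected total cost of all packets, starting from the empty network, divided by $H$. Equivalently, it is $\sum_u\lambda_u$ times the mean cost per packet.

A constant that "depends on the network" may depend on $\mathcal V$ and on the types, including their rates and costs. It does not depend on $\lambda$, $H$, the signal maps or the NEPP.

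## III. Geographical Forwarding Example

Let each node and the sink wake up at Poisson instants, and let channel gains be drawn afresh from a finite set at each wake-up. A type consists of the waking relay and the gains towards it. The set $U_\omega$ contains the nodes for which this relay makes progress towards the sink and can be reached within the power limit. The hop cost is a multiple of the required power.

The completely observable case of [1] corresponds to $\sigma_u(\omega)=\omega$. In the partially observable case, the signal is the identity of the relay and the node's own gain. Our theorems cover both. They also allow hops that make no progress, and hence networks with cycles.

The reward in [1] includes geographical progress as a proxy for the rest of the journey. Here the rest of the journey enters through $J_i$.

## IV. Related Work

***Relay Selection:*** The forwarding of a lone packet over sleep-wake cycling relays is studied in [2], [3], and [1] adds a second forwarder at one hop. Ezra, Feldman and Kupfer [4] compare random and ranked contention among many agents who each select one reward. None of these analyses involves a stream of competing packets.

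***Cooperative Routing:*** Backpressure [5] achieves capacity when the nodes obey it. Naghshvar, Zhuang and Javidi [6] prove the same for a large class of prescribed policies, including a congestion-aware form of opportunistic routing. They group nodes by backlog and connectivity, and our choice of cuts is similar in spirit.

Kelly and Laws [7] explain how good dynamic routing pools the resources of a cut in heavy traffic. Theorem 2 shows that this pooling occurs in equilibrium. Its last step, a quadratic identity with an unused-service term, follows the drift method of Eryilmaz and Srikant [8]. Bounding a queue by looking backwards in time goes back to Loynes [9].

***Deterministic Routing Games:*** Cominetti, Correa and Olver [10] prove that equilibrium queues stay bounded up to the minimum cut in fluid networks with one source and one sink. Cao, Chen, Chen and Wang [11] obtain bounded queues for atomic players in series-parallel networks. Colini-Baldeschi et al. [12] give conditions under which the price of anarchy of static nonatomic routing tends to one in heavy traffic. These models have no random arrivals or service opportunities, which are the source of delay near capacity in ours.

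***Strategic Queues:*** The closest stochastic result we know is that of Parlaktürk and Kumar [13]. For a two-station network, they show that self-interested routing is unstable under some scheduling rules, and they design a rule that has an efficient equilibrium. In the single-hop model of Gaitonde and Tardos, the players are queues that do not observe the system state. Stability is guaranteed there by an extra capacity factor of $2$ under no-regret learning [14], or $e/(e-1)$ for patient players [15]. Atar and Saha [16] construct approximate equilibria for joining decisions in heavy traffic.

We know of no earlier result that gives full capacity, or bounded excess cost, for all exact stationary equilibria of a stochastic routing game on an arbitrary single-sink topology.

## V. Throughput Optimality

The proof has two parts. We first show that a cut with many packets behind it and few beyond it is used almost fully. We then show that any large backlog has recently been in this situation.

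### A. Cuts

For $X\subseteq\mathcal V$ define

$$\partial X=\{\omega: U_\omega\cap X\ne\emptyset,\ v_\omega\notin X\},\qquad \mu(X)=\sum_{\omega\in\partial X}p_\omega .$$

Put $\lambda(X)=\sum_{u\in X}\lambda_u$. The *slack* of $X$ is $\varepsilon_X=\mu(X)-\lambda(X)$.

A route *avoids* $X$ if none of its sets $U_{\omega_j}$ meets $X$. Let $\mathrm{cl}(X)$ be the set of nodes that have no route avoiding $X$. A *cut* is a nonempty set $X$ with $\mathrm{cl}(X)=X$. The *capacity region* consists of the vectors $\lambda$ for which every cut has positive slack.

**Lemma 2.** *Let $Z\subseteq\mathcal V$ be nonempty. Then $X=\mathrm{cl}(Z)$ is a cut containing $Z$, and $U_\omega$ meets $Z$ for every $\omega\in\partial X$.*

*Proof:* Clearly $Z\subseteq X$. Suppose $v_\omega\notin X$ and $U_\omega\cap Z=\emptyset$. Every node of $U_\omega$ can then reach the sink through $\omega$ while avoiding $Z$, so $U_\omega\cap X=\emptyset$. This proves the last claim. It also shows that a route avoiding $Z$ avoids $X$, because all its relays lie outside $X$. Hence $\mathrm{cl}(X)=X$. ∎

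Let $N(s)$ be the number of packets in the network, $N_X(s)$ the number in $X$, and $O_X(s)=N(s)-N_X(s)$ the number outside $X$. The *depth* of a cut is

$$D_X(s)=\min_{\omega\in\partial X}\ \max_{u\in U_\omega\cap X}N_{\{u\}}(s).$$

Each of these quantities changes by at most one per tick. We write $s_t$ for the state and $\mathcal F_t$ for the history after $t$ ticks, and abbreviate $N(s_t)$ to $N(t)$, and so on.

Let $z_X(t)$ equal $1$ if tick $t$ is a generation event in $X$, $-1$ if it is a wake-up in $\partial X$, and $0$ otherwise. These variables are i.i.d. with mean $-\varepsilon_X$. Define $Q_X(0)=0$ and $Q_X(t)=(Q_X(t-1)+z_X(t))^+$. Starting from the empty network, under any forwarding decisions,

$$N_X(t)-N_X(t-1)\ge z_X(t)\quad\text{and}\quad N_X(t)\ge Q_X(t),\qquad 1\le t\le H. \tag{1}$$

### B. Equilibrium Behavior at a Congested Cut

Fix an NEPP. Let $F(m)$ be the largest $J_i(s)$ over states with $N(s)\le m$ and packets present in them. We begin with the packets outside a cut.

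**Lemma 3.** *Let $X$ be a cut or the empty set. Let packet $i$ be outside $X$ in a state $s$ with $O_X(s)\le k$.*

*(a) Under FCFS, $J_i(s)\le ak$, where the integer $a$ depends only on the network.*

*(b) Under random contention, if $i$ follows a route avoiding $X$ from $s$, then for every $S$,*

$$\mathbb E\Big[\exp\Big(\frac p2\sum_{t<S}\frac1{O_X(t)}\Big);\ i\text{ is undelivered after }S\text{ ticks}\Big]\le 2^M .$$

*(c) Under random contention, for every $\delta>0$ there is a $\kappa$, depending only on the network and $\delta$, such that $J_i(s)\le\kappa k+\delta F(N(s)+\kappa k)$.*

*Proof:* See Appendix B. ∎

The next lemma shows that a crowd rarely lets a good relay go.

**Lemma 4.** *In state $s$, let $I$ be a set of $K$ packets at a node $u\in U_\omega$. Let $s^i$ be the next state if packet $i$ moves to $v_\omega$. Suppose $G\le K/8$ is a positive integer with $\bar x+J_i(s^i)\le G$ for all $i\in I$. Condition on the next tick being a wake-up of type $\omega$.*

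*(a) Under random contention, the total number $b$ of bidders satisfies $\mathbb E[1/(1+b)]\le 3/(p_\omega K)$.*

*(b) Under FCFS, the relay is won by a packet at least as senior as the most junior member of $I$, except with probability at most $2^{-\lfloor K/(4G)\rfloor}/p_\omega$.*

*Proof:* See Appendix C. ∎

*Discussion:* An individual packet may pass because it expects favorable treatment later. But at most one packet is delivered per tick, so any $m$ packets have a total remaining cost of at least $m^2/2$. Only a few can hold such expectations at the same time.

Fix a tolerance $\eta\in(0,1/8]$. For positive integers $n$ and $k$, put

$$g_n(k)=k+\big\lceil \bar x+\max J_i(s)\big\rceil .$$

The maximum is over all cuts $X$, states $s$ with $N(s)\le n$ and $O_X(s)\le k$, and packets $i$ outside $X$. An empty maximum is zero. For a positive integer $T$, define

$$G_0=g_n(3T),\qquad G=g_n(3G_0),\qquad K(T,n)=\Big\lceil\frac{8|\Omega|}{\eta}\Big\rceil\times\begin{cases}G&\text{(random)},\\ G^2&\text{(FCFS)}.\end{cases} \tag{2}$$

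Note that $K(T,n)$ is nondecreasing in $n$.

**Definition 2.** A state $s$ is *$T$-split at the cut $X$* if $O_X(s)\le2T$ and $D_X(s)\ge2K(T,2N(s))$.

**Lemma 5.** *Let $s_0$ be $T$-split at $X$. Suppose all packets follow the NEPP, except that under random contention one packet may follow a route instead.*

*Call a tick a* failure *if it is a wake-up in $\partial X$ at which no packet leaves $X$. Under FCFS, exclude the wake-ups won by a packet that has been at the same node outside $X$ since time $0$. Let $f_t$ indicate a failure at tick $t$. Then the following hold during ticks $1,\dots,T$.*

*(a) Almost surely, no packet following the NEPP moves into $X$ from outside.*

*(b) $\mathbb E[f_t\mid\mathcal F_{t-1}]\le\eta$. Under FCFS, also $\mathbb E[f_t\mid\mathcal F_{t-1}]\le|\Omega|2^{-T}$.*

*(c) Almost surely,*

$$N_X(T)-N(0)\le M+\sum_{t=1}^T\big(z_X(t)+f_t\big). \tag{3}$$

*Proof:* See Appendix D. ∎

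*Discussion:* Inequality (3) does not say that the total backlog falls, since the packets that leave $X$ may pile up beyond it. We will therefore choose $X$ from the state at the *end* of an interval, when we know that no such pile has formed.

### C. Looking Backwards

Define $\psi_n(k)=T+2K(T,n)$, where $T=\lceil1/\eta\rceil Mk$. Let $\psi_n^M$ be the $M$-fold iterate of $\psi_n$.

**Lemma 6.** *Let $k\ge1$ and $n=3N(t)$. Suppose some node holds more than $\psi_n^M(k)$ packets at time $t$. Then there are a cut $X$ containing every such node, and an integer $T$, such that*

$$k\le T\le\min\{N(t)/2,\ \psi_n^M(k)\},\qquad O_X(t)\le\eta T,$$

*and, if $T\le t$, the state $s_{t-T}$ is $T$-split at $X$.*

*Proof:* Let $m_l=\psi_n^l(k)$. One node holds more than $m_M$ packets, so one of the $M$ intervals $(m_l,m_{l+1}]$, $0\le l<M$, contains the backlog of no node. For that $l$, let $Z$ be the set of nodes holding more than $m_{l+1}$ packets. Put $X=\mathrm{cl}(Z)$ and $T=\lceil1/\eta\rceil Mm_l$.

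Then $O_X(t)\le Mm_l\le\eta T$. Lemma 2 gives $D_X(t)>m_{l+1}=T+2K(T,n)\ge3T$, and the bounds on $T$ follow. At time $t-T$ we therefore have $O_X\le2T$, $D_X\ge2K(T,n)$ and $2N\le n$. ∎

Under FCFS, Lemma 3(a) gives $\psi_n(k)\le a'k^2$, where $a'\ge1$ depends only on the network and $\eta$. Hence

$$\psi_n^M(k)\le(a'k)^{2^M}\qquad\text{for all }n\quad\text{(FCFS)}. \tag{4}$$

The choices in Lemma 6 depend on the future of time $t-T$, so we sum over all of them. Put $c=\eta^2$, and fix an integer $k_0\ge M/\eta$ with $2^M\sum_{T\ge k_0}e^{-cT}\le1$. A *window* is a triple $(r,T,X)$ in which $r\ge0$, $T\ge k_0$ and $X$ is a cut. A *chain* from $r$ to $t$ is a sequence of windows whose time intervals partition $(r,t]$.

**Lemma 7.** *Give each window an $\mathcal F_{r+T}$-measurable weight $w(r,T,X)\ge0$ with $\mathbb E[w(r,T,X)\mid\mathcal F_r]\le e^{-2cT}$. Let $W(r,t)$ be the sum, over chains from $r$ to $t$, of the product of their weights, with $W(t,t)=1$. Then*

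$$\mathbb E[W(r,t)\mid\mathcal F_r]\le e^{-c(t-r)}.$$

*Proof:* Use induction on $t-r$ and separate the first window. The expectation is at most $2^M\sum_{T\ge k_0}e^{-2cT}e^{-c(t-r-T)}\le e^{-c(t-r)}$. ∎

We will check the hypothesis with Hoeffding's lemma [19], in the form

$$Y\in[-2,2],\quad \mathbb EY\le-7\eta\quad\Longrightarrow\quad\mathbb Ee^{\eta Y}\le e^{-7\eta^2+2\eta^2}=e^{-5c}. \tag{5}$$

We can now prove the first main result.

**Theorem 1.** *Suppose every cut has slack at least $\varepsilon>0$. There is a constant $C$, depending only on the network and $\varepsilon$, such that the following hold under random or FCFS contention, for every $H$ and every NEPP. In every state, $J_i(s)\le CN(s)$ for each packet present. Starting from the empty network,*

$$\sup_t\ \mathbb E\,e^{\varepsilon N(t)/8}\le C\qquad\text{and}\qquad\bar J_H\le C .$$

*Proof:* Take $\eta=\varepsilon/8$. The constants $C_0,C_1,\dots$ depend only on the network and $\varepsilon$.

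*Step 1: A threshold.* We find $N_0$ such that $\psi_{3N}^M(k_0)<N/M$ whenever $N>N_0$. Lemma 6 then applies, with $k=k_0$, whenever $N(t)>N_0$. Under FCFS, (4) allows $N_0=M(a'k_0)^{2^M}$.

Under random contention, put $A=64(M+3)/p$. Let $B$ be the least nonnegative number with $F(m)\le Am+B$ for all $m$. It is finite because the state space is finite, although we do not yet have a bound on it that is uniform in $H$.

Call a family of functions $h_n$ *tame* if, for every $\delta>0$, there is a $\kappa$ depending only on the network, $\varepsilon$ and $\delta$ such that

$$h_n(k)\le\kappa k+\delta(n+B)\qquad\text{for all }n,k\ge1.$$

Sums and constant multiples of tame families are tame. So are compositions: choose $\delta$ and $\kappa$ for the outer function, and then use $\delta/\kappa$ for the inner one.

By Lemma 3(c), $g_n$ is tame, and hence so is $\psi_n^M$. With $\delta=1/(4AM)$ we have $3\delta\le1/(2M)$, so the required inequality holds for $N>2M(\kappa k_0+\delta B)$. We may thus take

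$$N_0=C_0+B/(2A).$$

*Step 2: An exponential bound.* Start from any state. Under random contention, allow one packet to follow a route. Define

$$w(r,T,X)=\mathbf 1\{s_r\text{ is }T\text{-split at }X\}\,\exp\big(\eta\,[N_X(r+T)+\eta T-N(r)]\big).$$

Each summand in (3) has conditional mean at most $-8\eta+\eta$, and $M\le\eta T$. By (5), $\mathbb E[w\mid\mathcal F_r]\le e^{2cT-5cT}$. Hence Lemma 7 applies.

If $N(t)>N_0$, take $X$ and $T$ from Lemma 6. If $T\le t$, then

$$e^{\eta[N(t)-N(t-T)]}\le w(t-T,T,X),$$

and we repeat the construction at time $t-T$. It stops at a time $r$ at which either $N(r)\le N_0$ or $r<N(r)/2$. In the second case, $N(r)\le N(0)+r$ gives $N(r)\le2N(0)$.

With $N_1=N_0+2N(0)$, we obtain $e^{\eta[N(t)-N_1]}\le\sum_{r\le t}W(r,t)$. Therefore

$$\mathbb E\,e^{\eta[N(t)-N_1]}\le(1-e^{-c})^{-1}\qquad\text{for all }t. \tag{6}$$

*Step 3: Bounding $B$.* This step concerns random contention only. Start from any state $s$, and let a packet $i$ present in it follow a route. By (6), $\mathbb E(N(t)-N_1)^+\le C_1$. Put $n_1=N_1+C_1$ and $S=\lceil An_1/4\rceil$.

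By Markov's inequality, $\sum_{t<S}N(t)\le8Sn_1$ with probability at least $7/8$. If this happens and $i$ is still undelivered, the Cauchy–Schwarz inequality gives $\sum_{t<S}1/N(t)\ge A/32$. By Lemma 3(b) with $X=\emptyset$, packet $i$ is undelivered after $S$ ticks with probability at most

$$\tfrac18+2^Me^{-(M+3)}\le\tfrac14 .$$

Lemma 1(b) now gives

$$J_i(s)\le S+M\bar x+\tfrac14(AN_1+B)+AC_1\le\tfrac12AN_1+\tfrac14B+C_2\le AN(s)+\tfrac12B+C_3 .$$

Since $s$ and $i$ were arbitrary, the definition of $B$ gives $B\le B/2+C_3$. Thus $B\le2C_3$.

*Step 4: Conclusion.* Under both rules $N_0$ is now bounded by a constant. Also $J_i(s)\le CN(s)$, by Step 3 or by Lemma 3(a) with $X=\emptyset$. The exponential bound is (6) with $N(0)=0$. A packet generated at tick $t$ has expected cost at most $CN(t)$ given $s_t$. Summing over $t\le H$ and enlarging $C$ gives $\bar J_H\le C$. ∎

## VI. Delay under FCFS Contention

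In this section contention is FCFS, the network starts empty, and there is a *single bottleneck with margin $\gamma>0$*. This means that some cut $X^*$ has slack $\varepsilon>0$ and every other cut has slack at least $\varepsilon+\gamma$. The condition holds with a fixed $\gamma$ as $\lambda$ approaches any boundary point of the capacity region at which exactly one cut is tight.

Write $N_*$, $O_*$, $z_*$ and $Q_*$ for the quantities attached to $X^*$. For $1\le t\le H$, define the *leak*

$$\ell_t=N_*(t)-N_*(t-1)-z_*(t)\in\{0,1\}.$$

A leak is either a wake-up in $\partial X^*$ that removes no packet from $X^*$, or a move into $X^*$ from outside.

Square the equation $N_*(t)-\ell_t=N_*(t-1)+z_*(t)$ and take expectations. Since $\mathbb Ez_*(t)^2=2\lambda(X^*)+\varepsilon$, we get

$$\mathbb EN_*(t)^2-\mathbb EN_*(t-1)^2=-2\varepsilon\,\mathbb EN_*(t-1)+2\lambda(X^*)+\varepsilon+2\,\mathbb E[\ell_tN_*(t)]-\mathbb E\ell_t . \tag{7}$$

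This identity holds under any contention rule. The following estimates use FCFS.

**Lemma 8.** *There are a constant $C$, depending only on the network and $\gamma$, and an integer $t_0\ge1$, depending only on the network and $\lambda$, such that in every NEPP:*

*(a) $\mathbb EO_*(t)\le C$ for $t\le H$;*

*(b) $\mathbb E[\ell_tN_*(t)]\le C\varepsilon$ for $t_0\le t\le H$.*

*Proof:* See Appendix E. ∎

*Discussion:* The factor $\varepsilon$ in (b) is what makes the excess cost bounded. It comes from (1): a backlog that dominates a heavily loaded queue is seldom small, and leaks are very unlikely when it is large.

**Theorem 2.** *Suppose contention is FCFS and there is a single bottleneck $X^*$ with slack $\varepsilon$ and margin $\gamma$. Then*

$$\limsup_{H\to\infty}\ \sup_{\mathrm{NEPP}}\ \bar J_H\ \le\ \frac{\lambda(X^*)}{\varepsilon}+C,$$

*where $C$ depends only on the network and $\gamma$.*

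*Proof:* Sum (7) over $t_0\le t\le H$. Lemma 8(b) and $N_*(t)\le t$ give

$$2\varepsilon\sum_{t=t_0}^H\mathbb EN_*(t-1)\le t_0^2+H\big(2\lambda(X^*)+(2C+1)\varepsilon\big).$$

The expected cost paid during the first $H$ ticks is at most

$$\sum_{t<H}\mathbb E[N_*(t)+O_*(t)]+\bar xH .$$

By Theorem 1, the expected cost paid afterwards is at most a constant times $\mathbb EN(H)^2$. For fixed $\lambda$, this is bounded uniformly in $H$ and the NEPP. Apply Lemma 8(a), divide by $H$, and let $H\to\infty$. ∎

## VII. Cooperative Case

As a benchmark, let a controller decide which packet, if any, uses each wake-up. It may know all future events. Let $\bar J_H^{\,\mathrm{coop}}$ be its least cost rate.

**Theorem 3.** *(a) Outside the capacity region, $\bar J_H^{\,\mathrm{coop}}\to\infty$ as $H\to\infty$.*

*(b) Under the hypotheses of Theorem 2, $\liminf_H\bar J_H^{\,\mathrm{coop}}\ge\lambda(X^*)/\varepsilon$. Consequently,*

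$$\limsup_{H\to\infty}\ \sup_{\mathrm{NEPP}}\big(\bar J_H-\bar J_H^{\,\mathrm{coop}}\big)\le C,$$

*and, if $\varepsilon\le p/2$,*

$$\limsup_{H\to\infty}\ \sup_{\mathrm{NEPP}}\ \frac{\bar J_H}{\bar J_H^{\,\mathrm{coop}}}\le1+\frac{2C}{p}\,\varepsilon .$$

*Proof:* By (1), $\bar J_H^{\,\mathrm{coop}}\ge H^{-1}\sum_{t\le H}\mathbb EQ_X(t)$ for every cut $X$. The chain $Q_X$ moves up with probability $\lambda(X)$ and, when positive, down with probability $\mu(X)\ge p$.

If $\varepsilon_X\le0$, it is null recurrent or transient, and its mean tends to infinity. If $\varepsilon_X>0$, it converges to a geometric law with mean $\lambda(X)/\varepsilon_X$. The remaining claims follow from Theorem 2 and $\lambda(X^*)\ge p-\varepsilon$. ∎

## VIII. Examples

***The Simple Policy:*** Take one node and two types, both leading to the sink. The first has rate $\delta<1/2$ and cost $0$. The second has rate $1/2-\delta$ and cost $2/\delta$. A lone packet waits for the first type, at expected cost $1/\delta$.

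If all packets behave in this way, the throughput is at most $\delta$. By Theorem 1, every NEPP supports every load below $1/2$. Equilibrium forwarding can thus improve on the simple policy by an arbitrarily large factor.

***Oldest-Packet-First Contention:*** Suppose the winner is instead the bidder that was generated first. Take two nodes, with packets generated only at node $1$, and three types of rate $1/6$ and cost $0$:

| Type | $U_\omega$ | Relay |
|---|---|---|
| $\omega_1$ | $\{1\}$ | node $2$ |
| $\omega_2$ | $\{1,2\}$ | sink |
| $\omega_3$ | $\{2\}$ | sink |

The capacity region is $\lambda_1<1/3$. Always bidding is an NEPP. Under this profile a packet cannot affect which wake-ups the older packets leave unused, and moving to node $2$ only enlarges its set of exits. So always bidding minimizes its delivery time on every sample path.

In this NEPP packets leave node $1$ in order of age. Hence node $1$ uses $\omega_2$ only when node $2$ is empty. Let $\phi$ be the expected fraction of the first $t$ ticks at which node $2$ is nonempty. Its departures cannot exceed its arrivals, so $\phi/3\le1/6$. The delivery rate is then at most $\phi/3+(1-\phi)/6\le1/4$.

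For $1/4<\lambda_1<1/3$, the expected backlog grows linearly up to time $H$. Thus Theorem 1 fails for this rule.

***Delay under Random Contention:*** Take two nodes and two types of rate $1/4$ and cost $0$, both leading to the sink. One can be used by both nodes, and the other only by node $2$. Let $\lambda_1=1/4-\varepsilon$ and $\lambda_2=1/8$. Then $X^*=\{1\}$ is a single bottleneck with margin $1/8$.

Under random contention, bidding is strictly better than passing, so the NEPP is unique. If the two backlogs before tick $t$ are $m_1,m_2\ge1$, then $\ell_tN_*(t)$ has conditional mean

$$\frac{m_1m_2}{4(m_1+m_2)}\ge\frac18 .$$

For $3\le t\le H$, both backlogs are positive with probability at least $\lambda_1\lambda_2$. Hence $\mathbb E[\ell_tN_*(t)]\ge\lambda_1/64$.

Sum (7) over $t\le H$, using $\sum_t\mathbb E\ell_t=\varepsilon H+\mathbb EN_*(H)$ and Theorem 1. This gives

$$\liminf_{H\to\infty}\bar J_H\ge\frac{65}{64}\cdot\frac{\lambda_1}{\varepsilon}.$$

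Thus Theorem 2 fails for random contention.

## IX. Conclusion

In a single-sink network with Poisson wake-ups and a publicly observed state, competition for ephemeral relays costs no throughput under random or FCFS contention. Under FCFS with a single bottleneck of fixed margin, it adds only a bounded amount to the long-run cost rate. Both statements hold for every stationary equilibrium, so no mechanism for selecting a good equilibrium is needed.

Our constants grow very quickly with the size of the network, and we give no efficient way to compute an NEPP. Networks with several sinks, packets that see only nearby backlogs, and the excess delay when several cuts are tight together are not covered.

## Appendix A: Proof of Lemma 1

Regard a packet's action in a state as a map from signals to $\{\text{bid},\text{pass}\}$, chosen before the tick. We then have a finite stochastic game. Only one signal is realized per tick, so mixing over these maps is equivalent to using a policy as defined in Section II.

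Whatever the others do, following a route has expected cost at most a constant depending on the network and $H$. Under random contention, each bid wins with probability at least $1/H$. Under FCFS, the packet loses fewer than $H$ times per hop, because each winner becomes junior to it.

With the other policies fixed, a packet thus faces a finite stochastic shortest path problem. Every tick costs at least $1$, and some policy terminates from every state. For such a problem, the optimal cost is finite and is the unique solution of Bellman's equation, and a stationary policy is optimal exactly when it uses only minimizing actions [17]. This gives (a). Iterating Bellman's inequality gives (b).

Every finite discounted stochastic game has a stationary profile that is an equilibrium from every initial state [18]. The discounted equilibrium costs are bounded by the constant above. Hence the policies and costs converge along some sequence of discount factors tending to $1$. The limit costs solve the undiscounted Bellman equations, and the limit policies use only minimizing actions. The limit is therefore an NEPP. ∎

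## Appendix B: Proof of Lemma 3

Let $i$ follow a route $\omega_1,\dots,\omega_l$ that avoids $X$. Only packets outside $X$ can bid at these types, and $O_X(t)\le k+t$.

(a) Let $\tau_j$ be the time of the $j$-th hop, with $\tau_0=0$. At time $\tau_{j-1}$ there are at most $k+\tau_{j-1}$ packets in $U_{\omega_j}$, including $i$. Until $i$ moves, every wake-up of type $\omega_j$ moves either $i$ or one of those packets that is senior to it. A packet that moves is no longer senior to $i$. Hence

$$\mathbb E[\tau_j-\tau_{j-1}]\le\mathbb E[k+\tau_{j-1}]/p .$$

It follows that $J_i(s)\le(1+1/p)^Mk+M\bar x$. Since $k\ge1$, this proves (a).

(b) Let $h_t$ be the number of hops made by time $t$. While undelivered, $i$ advances at tick $t+1$ with conditional probability at least $p/O_X(t)$. Therefore

$$2^{-h_t}\exp\Big(\frac p2\sum_{r<t}\frac1{O_X(r)}\Big)\mathbf 1\{i\text{ is undelivered at time }t\}$$

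is a supermartingale with initial value $1$. The claim follows from $h_t\le M$.

(c) We have $\sum_{t<S}1/(k+t)\ge\ln(1+S/k)$. By (b), packet $i$ is undelivered after $S$ ticks with probability at most $2^M(1+S/k)^{-p/2}$. This is at most $\delta$ when $S=\kappa'k$, for an integer $\kappa'$ depending only on the network and $\delta$. Lemma 1(b) gives

$$J_i(s)\le S+M\bar x+\delta F(N(s)+S).$$

Take $\kappa=\kappa'+\lceil M\bar x\rceil$. ∎

## Appendix C: Proof of Lemma 4

Let $\mathcal Y$ be the event that the next tick is a wake-up at which node $u$ receives the signal $\sigma_u(\omega)$. On $\mathcal Y$ the relay is $v_\omega$. We work conditionally on $\mathcal Y$. Since $\mathbb P(\omega\mid\mathcal Y)\ge p_\omega$, it suffices to prove the bounds without the factor $1/p_\omega$.

Given the bids of the other packets, let $q_i$ be the probability that $i$ wins if it bids. Let $R_i$ be the expectation of $J_i$ at the next state if it passes. Under both rules, conditionally on $i$ bidding and losing, the winner has the same distribution as when $i$ passes. The expected cost of bidding minus that of passing is therefore

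$$\mathbb E\big[q_i\,\big(x(u,\omega)+J_i(s^i)-R_i\big)\big]. \tag{8}$$

If $i$ passes with positive probability, Lemma 1(a) says that (8) is nonnegative. Its own action is independent of $q_i$ and $R_i$. In all cases, then,

$$\mathbb E\big[\mathbf 1\{i\text{ passes}\}\,q_i\,(R_i-G)\big]\le0,\qquad i\in I. \tag{9}$$

Packets that pass remain in the network, and at most one packet is delivered per tick. So for any realized bids and any set $I'$ of $m$ packets that pass,

$$\sum_{i\in I'}R_i\ge1+2+\dots+m\ge m^2/2. \tag{10}$$

(a) Let $m$ be the number of members of $I$ that pass. Each has $q_i=1/(1+b)$. Summing (9) and using (10) gives

$$\mathbb E\Big[\frac{m^2/2-mG}{1+b}\Big]\le0 .$$

If $m\ge K/2$, the numerator is at least $K^2/16$. If $m<K/2$, then $b>K/2$ and the fraction is at least $-G^2/K$. Thus

$$\mathbb E\Big[\frac{\mathbf 1\{m\ge K/2\}}{1+b}\Big]\le\frac{16G^2}{K^3}\le\frac1{4K}.$$

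The event $m<K/2$ contributes at most $2/K$ to $\mathbb E[1/(1+b)]$. This proves (a).

(b) Number the members of $I$ in decreasing seniority. Let $E_j$ be the event that neither the $j$-th member nor any packet senior to it bids, and let $E_0$ be the sure event. These events decrease with $j$, and (9) reads

$$\mathbb E[R_j;E_j]\le G\,\mathbb P(E_j).$$

Put $m=4G$ and sum over $r<j\le r+m$, where $r+m\le K$. Applying (10) on $E_{r+m}$ gives

$$\tfrac12m^2\,\mathbb P(E_{r+m})\le mG\,\mathbb P(E_r).$$

So $\mathbb P(E_{r+m})\le\mathbb P(E_r)/2$, and hence $\mathbb P(E_K)\le2^{-\lfloor K/(4G)\rfloor}$. ∎

## Appendix D: Proof of Lemma 5

Take $G_0$, $G$ and $K$ from (2) with $n=2N(s_0)$, and put $L=T+2G_0$. Then

$$3T\le G_0,\qquad L\le3G_0\le G\le K/8,\qquad 2K\le N(s_0).$$

Consider any state that can be reached from $s_0$ within $L$ ticks, under any actions. It has $N\le n$ and $O_X\le2T+L\le3G_0$. Thus $\bar x+J_i\le G$ for every packet outside $X$, and also for every delivered packet.

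Moreover, for each $\omega\in\partial X$, some node of $U_\omega\cap X$ still holds $K$ packets that have not moved since time $0$. Taking these as $I$, we may apply Lemma 4 to every $\omega\in\partial X$ at each of the first $L$ ticks.

Under FCFS, it follows that each such tick has conditional probability at most

$$\varphi=|\Omega|\,2^{-\lfloor K/(4G)\rfloor}$$

of being a wake-up in $\partial X$ that is not won by a packet unmoved since time $0$. The inequality $2^{-\lfloor r\rfloor}\le1/r$ and (2) give $\varphi\le\eta/G$. Since $K/(4G)\ge T$, we also have $\varphi\le|\Omega|2^{-T}$.

(a) Suppose packet $i$ moves into $X$ at some tick $t\le T$, and that everyone follows the NEPP afterwards. At each of the next $2G_0$ ticks, it leaves $X$ with conditional probability at most $\eta/G$. Under FCFS this holds because it has moved since time $0$. Under random contention, Lemma 4(a) bounds the probability by

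$$\sum_{\omega\in\partial X}p_\omega\,\mathbb E\Big[\frac2{1+b}\ \Big|\ \omega\Big]\le\frac{6|\Omega|}K\le\frac\eta G .$$

So it stays in $X$ for all $2G_0$ ticks with probability at least $1-\eta>1/2$. Its cost $J_i$ after the move therefore exceeds $G_0$.

If it passes instead, it remains outside $X$ in a state with $O_X\le3T$, where its cost is at most $G_0$. The bracket in (8), written for this packet and relay, is thus always positive. By Lemma 1(a), the packet bids only if $q_i=0$ almost surely.

Under FCFS this proves (a). Under random contention $q_i>0$, so the packet never bids for such a relay. The conclusion then holds even when one other packet follows a route.

(b) Under FCFS, a failure has conditional probability at most $\varphi$, which gives both bounds.

Under random contention, let $b$ be the number of bidders when everyone follows the NEPP. With one packet following a route, there are at most $b+1$ bidders, of which at least $b-1-3T$ are in $X$. The wake-up is therefore a failure with probability at most $(3T+2)/(1+b)$. By Lemma 4(a),

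$$\mathbb E[f_t\mid\mathcal F_{t-1}]\le\frac{3|\Omega|(3T+2)}K\le\frac{3|\Omega|G}K\le\eta .$$

(c) The number of packets generated in $X$ is at most the number of generation events there. By (a), at most $M$ moves enter $X$, all made by the packet following a route.

Every wake-up in $\partial X$ removes a packet from $X$, apart from the failures and the wake-ups excluded under FCFS. Each packet initially outside $X$ causes at most one excluded wake-up. Hence

$$N_X(T)\le N_X(0)+M+O_X(0)+\sum_{t=1}^T\big(z_X(t)+f_t\big),$$

which is (3). ∎

## Appendix E: Proof of Lemma 8

Use the constructions of Section V with $\eta=\min(\gamma,1)/8$. The letter $C$ denotes constants depending only on the network and $\gamma$. Define new weights

$$w(r,T,X)=\mathbf 1\{X\ne X^*,\ s_r\text{ is }T\text{-split at }X\}\,\exp\Big(\eta\Big[N_X(r+T)+\eta T-N(r)-\sum_{j=r+1}^{r+T}z_*(j)\Big]\Big).$$

For $X\ne X^*$, the variable $z_X(j)+f_j-z_*(j)$ lies in $[-2,2]$ and has conditional mean at most $-\gamma+\eta\le-7\eta$. By (3) and (5), these weights satisfy the hypothesis of Lemma 7. Let $W$ denote their chain sums.

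The network starts empty, so $N(t)\le t$ and Lemma 6 always gives $T\le t$. If it gives a cut $X\ne X^*$ at a time $t\le H$, then (1) implies

$$e^{\eta[O_*(t)-O_*(t-T)]}\le w(t-T,T,X). \tag{11}$$

***Part (a):*** Let $N_0=M(a'k_0)^{2^M}$. If $O_*(t)>N_0$, then by (4) some node outside $X^*$ meets the hypothesis of Lemma 6 with $k=k_0$. The resulting cut contains that node, so it differs from $X^*$. Applying (11) repeatedly until $O_*\le N_0$ gives

$$e^{\eta[O_*(t)-N_0]}\le\sum_{r\le t}W(r,t),\qquad t\le H. \tag{12}$$

Part (a) follows from Lemma 7.

***Part (b):*** The chain $Q_*$ converges in total variation to a geometric law whose atoms are at most $\varepsilon/\mu(X^*)\le\varepsilon/p$. Choose $r_0$ such that the distance to this law is at most $\varepsilon$ at all times from $r_0$ on. Put $t_0=r_0+\lceil1/\varepsilon\rceil$.

Fix $t\in[t_0,H]$ and $m\ge0$, and let $\mathcal A=\{N_*(t)=m\}$. By (1), for each $r\le t$ the event $\mathcal A$ is contained in $\{Q_*(r)\le m+t-r\}$, which belongs to $\mathcal F_r$. The latter event has probability at most $C\varepsilon(1+m+t-r)$. For $r\ge r_0$ this follows from the choice of $r_0$. For $r<r_0$ it holds because $t-r\ge1/\varepsilon$. Consequently, for any random variable $Y\ge0$ and constant $q$,

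$$\mathbb E[Y\mid\mathcal F_r]\le q\quad\Longrightarrow\quad\mathbb E[Y;\mathcal A]\le C\varepsilon(1+m+t-r)\,q. \tag{13}$$

We will prove that

$$\mathbb P(\ell_t=1,\ \mathcal A)\le C\varepsilon(1+m)^{-3}. \tag{14}$$

Multiplying by $m$ and summing over $m$ then gives (b).

For $m$ below any fixed constant, (14) follows from (13) with $r=t$ and $Y=1$. For $m>t$ the event $\mathcal A$ is empty. For the remaining $m$, let $k$ be the largest integer with $M(a'k^2)^{2^M}<m$. It grows as a positive power of $m$, and we may assume $k\ge k_0$.

On $\mathcal A$, some node holds at least $m/M$ packets. Lemma 6, with $k^2$ in place of $k$, gives a cut $X$ and a length $T\in[k^2,m]$ such that $s_{t-T}$ is $T$-split at $X$. Let $\mathcal B$ be the event that $O_*(t')>k$ for some $t'\in[t-m,t]$. We divide the event in (14) into three cases.

*Case 1: $\mathcal B$ occurs.* By (12), Markov's inequality, Lemma 7 and (13), this case has probability at most

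$$e^{-\eta(k-N_0)}\sum_{t'=t-m}^{t}\ \sum_{r\le t'}C\varepsilon(1+2m+t'-r)\,e^{-c(t'-r)}\le C\varepsilon m^2e^{-\eta k}.$$

*Case 2: $\mathcal B$ does not occur and $X\ne X^*$.* By (11), $w(t-T,T,X)\ge e^{-\eta k}$. Apply Markov's inequality and (13), and sum over the possible $T$ and $X$. This case has probability at most

$$2^M\sum_{T=k^2}^mC\varepsilon m\,e^{\eta k-2cT}\le C\varepsilon m\,e^{\eta k-2ck^2}.$$

*Case 3: $\mathcal B$ does not occur and $X=X^*$.* Fix $T$, and condition on a history $\mathcal F_{t-T}$ whose last state is $T$-split at $X^*$ and has $O_*\le k$. By Lemma 5(a), a leak at tick $t$ in this case requires one of two events:

- tick $t$ is a failure;
- one of the at most $k$ packets then outside $X^*$ stays outside $X^*$, undelivered, until time $t-1$, with $O_*\le k$ throughout.

By Lemma 5(b), the first has conditional probability at most $|\Omega|2^{-T}$.

For the second, Lemma 3(a) says that a packet outside $X^*$ has $J_i\le ak$ whenever $O_*\le k$. It then survives a further $2ak$ ticks with probability at most $1/2$. Applying this to successive blocks of $2ak$ ticks bounds the conditional probability of the second event by $k\,2^{-\lfloor(T-1)/(2ak)\rfloor}$.

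Use (13) and sum over $T\in[k^2,m]$. This case has probability at most

$$C\varepsilon m^2\big(2^{-k^2}+k\,2^{-k/(2a)}\big).$$

Since $k$ grows as a power of $m$, each of the three bounds is at most $C\varepsilon(1+m)^{-3}$. This proves (14). ∎
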